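# An exact convergence condition for a family of linearized alternating direction methods with line search and without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a backtracking line search can replace Lipschitz continuity of the gradient in the linearized alternating direction method. We study a family of methods with fixed penalties, in which the multiplier step is a function of the accepted primal step and the Armijo test may contain a constraint residual term. Suppose that the search is allowed to increase the step. Then a member of the family converges on every continuously differentiable convex problem with a KKT point if and only if the two steps are proportional and the residual term is present. In that case it converges weakly in every Hilbert space, with no uniform continuity assumption. Without proportionality, there is an attracting cycle on a smooth strongly convex problem in two variables. The prediction-correction method of Zhang and Liu also has such a cycle for every choice of its parameters, which disproves its convergence theorem.

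Two further results hold for backtracking factors at most 1/2. The classical linearized method with nonincreasing steps is guaranteed to converge under a given modulus of continuity of the gradient only if that modulus is Lipschitz. Tseng's line search method can fail in Hilbert space for an infinitely differentiable convex objective.

**Keywords:** Convex second-order cone programming; Linearized alternating direction method; Armijo line search; Non-Lipschitz gradient; Weak convergence

## 1 Introduction

The problem studied in this paper is

$$\min f(x)\quad\text{s.t. } Ax=b,\quad x\in K, \tag{1}$$

where $A:X\to Y$ is a bounded linear map between real Hilbert spaces and $K\subset X$ is a nonempty closed convex set. The function $f:X\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, its domain is open, and it is continuously differentiable there. Convex nonlinear second-order cone programming is the case where $X=\mathbb R^n$ and $K$ is a product of cones $\{(\xi,v):\|\xi\|\le v\}$.

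The linearized alternating direction method solves (1) using gradients of $f$, products with $A$ and $A^*$, and projections on $K$. Its primal step is normally chosen from a Lipschitz constant of $\nabla f$. In paper [1], Zhang and Liu chose this step by an Armijo search, added a correction step, and stated that the iterates converge without Lipschitz continuity. Their proof measures distance in a norm that depends on the accepted step, and does not account for changes of that norm.

Earlier work handles changing steps in two ways. The first is to restrict the changes. In papers [2] and [3], convergence was proved under summability conditions on the changes of the parameters. In paper [4], a line search for a linearized method was combined with safeguards on the step sequence. The second way is to change the primal and dual steps in proportion. This was done in paper [5] for a primal-dual method with line search, and in paper [6] for an adaptive linearized alternating direction method. The convergence proofs in [5, 6] work with steps bounded away from zero.

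For non-Lipschitz operators, a forward-backward-forward method with line search was analysed in paper [7] under a uniform continuity condition, which is automatic in finite dimension. In paper [8], projective splitting was shown to need only continuity in finite dimension. In papers [9] and [10], forward-backward methods with line search were analysed in Hilbert space under uniform continuity conditions. A primal-dual line search for non-Lipschitz operators was recently given in paper [11].

We determine when the line search works for the family of methods defined in Sect. 2. The results are as follows.

1. If the multiplier step is proportional to the primal step and the test contains a residual term, the iterates converge weakly whenever (1) has a KKT point (Theorem 1). No correction step or uniform continuity is needed. We know of no earlier primal-dual line search method with this guarantee in Hilbert space.
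2. If the search may increase the step, both conditions are necessary within the family, already in $\mathbb R^2$ (Theorem 2).
3. For every choice of parameters, the method of [1] fails on some smooth strongly convex problem, from an open set of starting points (Theorem 3).
4. For the classical linearized method with nonincreasing steps and backtracking factor at most $1/2$, Lipschitz continuity cannot be replaced by any weaker modulus of continuity (Theorem 4).
5. The uniform continuity condition in [7] cannot be dropped when the backtracking factor is at most $1/2$ (Theorem 5).

## 2 Linearized alternating direction methods with line search

A KKT point of (1) is a triple $(x^*,\lambda^*,\mu^*)$ such that

$$\nabla f(x^*)=A^*\lambda^*+\mu^*,\quad Ax^*=b,\quad x^*\in K,\quad \langle\mu^*,y-x^*\rangle\ge0\quad\forall y\in K.$$

As in [1], we introduce a copy $y\in K$ of $x$ and fix $\beta_1,\beta_2>0$. The augmented Lagrangian is

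$$L(x,y,\lambda,\mu)=f(x)-\langle\lambda,Ax-b\rangle-\langle\mu,x-y\rangle+\frac{\|Ax-b\|^2}{2\beta_1}+\frac{\|x-y\|^2}{2\beta_2}.$$

Fix $\theta,\eta\in(0,1)$ and $0<\bar\alpha<\eta\beta_2$. Primal steps are taken from the grid $\mathcal A=\{\bar\alpha\theta^i:i\ge0\}$. A member of the family is specified by three further choices:

- a multiplier rule $s:\mathcal A\to(0,1]$;
- a residual weight $\kappa\in[0,1]$;
- the number $\ell\in\{0,1,\dots,\infty\}$ of grid points by which the step may grow in one iteration.

**Algorithm 1 (linearized alternating direction method)**

Step 0. Choose $x^0\in\operatorname{dom}f$, $\lambda^0$ and $\mu^0$. Set $\alpha_{-1}=\bar\alpha$. For $k=0,1,\dots$, do the following.

Step 1. Compute

$$y^k=P_K(x^k-\beta_2\mu^k),\quad g^k=\nabla_xL(x^k,y^k,\lambda^k,\mu^k),\quad e^k=\Bigl(\frac{Ax^k-b}{\sqrt{\beta_1}},\frac{x^k-y^k}{\sqrt{\beta_2}}\Bigr).$$

Step 2. Starting from $\alpha=\min\{\bar\alpha,\theta^{-\ell}\alpha_{k-1}\}$, multiply $\alpha$ by $\theta$ until

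$$L(x^k-\alpha g^k,y^k,\lambda^k,\mu^k)\le L(x^k,y^k,\lambda^k,\mu^k)-\Bigl(1-\frac\eta2\Bigr)\alpha\|g^k\|^2+\frac{\eta\kappa\alpha}{2\bar\alpha}\|e^k\|^2. \tag{2}$$

Call the accepted step $\alpha_k$.

Step 3. Set $x^{k+1}=x^k-\alpha_kg^k$ and

$$\lambda^{k+1}=\lambda^k-\frac{s(\alpha_k)}{\beta_1}(Ax^{k+1}-b),\qquad \mu^{k+1}=\mu^k-\frac{s(\alpha_k)}{\beta_2}(x^{k+1}-y^k).$$

The classical method has $s\equiv1$ and $\kappa=0$. The search restarts at every iteration if $\ell=\infty$, and it never increases the step if $\ell=0$.

Put $Bx=(Ax/\sqrt{\beta_1},x/\sqrt{\beta_2})$ and $D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. Then (2) is equivalent to

$$D_f(x^k-\alpha g^k,x^k)+\frac{\alpha^2}2\|Bg^k\|^2\le\frac{\eta\alpha}2\Bigl(\|g^k\|^2+\frac\kappa{\bar\alpha}\|e^k\|^2\Bigr). \tag{3}$$

The left side is $o(\alpha)$, and it vanishes if $g^k=0$. Hence Step 2 terminates.

We next recall the method of [1]. Its parameters are $\beta_1,\beta_2>0$, $\eta\in(0,1)$, $\nu\in(0,2)$ and $\gamma_1>\|A\|^2$. We again write $\bar\alpha$ for its first trial step. The only property of the value prescribed in [1] that we use is $\bar\alpha<\beta_2$.

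**Algorithm 2 (prediction-correction method [1])**

Step 1. Given $w=(x,y,\lambda,\mu)$, define $\hat w$ by

$$\hat x=x-\alpha\nabla_xL(w),\quad \hat y=P_K(\hat x-\beta_2\mu),\quad \hat\lambda=\lambda-\frac{A\hat x-b}{\beta_1},\quad \hat\mu=\mu-\frac{\hat x-\hat y}{\beta_2}.$$

Here $\alpha$ is the first of $\bar\alpha,\bar\alpha/10,\bar\alpha/100,\dots$ such that

$$\alpha\Bigl\|\nabla f(x)-\nabla f(\hat x)+\frac{A^*A(x-\hat x)}{\beta_1}\Bigr\|\le\Bigl(\eta\Bigl(1-\frac\alpha{\beta_2}\Bigr)+(1-\eta)\frac{\alpha\gamma_1}{\beta_1}\Bigr)\|x-\hat x\|. \tag{4}$$

Step 2. Put

$$d_x=(I-\alpha B^*B)(x-\hat x)-\alpha(\nabla f(x)-\nabla f(\hat x)),\qquad d=(d_x,y-\hat y,\lambda-\hat\lambda,\mu-\hat\mu),$$

$$G=\operatorname{diag}\Bigl(I,\frac\alpha{\beta_2}I,\alpha\beta_1I,\alpha\beta_2I\Bigr),\qquad \rho=\nu\frac{\langle w-\hat w,d\rangle_G}{\|d\|_G^2}.$$

The next iterate is $w-\rho d$, with its second component projected on $K$.

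**Remark** The square in the denominator of $\rho$ is missing from the displayed formula in [1]. It is used in the convergence proof there, so we include it.

## 3 The convergence result

In this section (1) has a KKT point, and Algorithm 1 is run with $s(\alpha_k)=\sigma\alpha_k$ for a constant $\sigma>0$. Write

$$u=(\sqrt{\beta_1}\lambda,\sqrt{\beta_2}\mu),\qquad z=\Bigl(\frac b{\sqrt{\beta_1}},\frac y{\sqrt{\beta_2}}\Bigr),$$

and let $C$ be the set of all $z$ with $y\in K$. Then $L(x,z,u)=f(x)-\langle u,Bx-z\rangle+\frac12\|Bx-z\|^2$. With $r^k=Bx^{k+1}-z^k$, the algorithm reads

$$z^k=P_C(Bx^k-u^k),\quad e^k=Bx^k-z^k,\quad g^k=\nabla f(x^k)-B^*(u^k-e^k),\quad u^{k+1}=u^k-\sigma\alpha_kr^k.$$

The projection inequality gives

$$\langle u^k-e^k,z-z^k\rangle\ge0\quad\forall z\in C. \tag{5}$$

Thus $g^k$ and $e^k$ are values of continuous functions of $(x,u)\in\operatorname{dom}f\times(Y\times X)$, whose common zeros are the KKT points. Let

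$$\Phi_k=L(x^k,z^k,u^k)=\min_{z\in C}L(x^k,z,u^k).$$

**Lemma 1** *Let $(x^*,u^*)$ be a KKT point and $V_k=\|x^k-x^*\|^2+\sigma^{-1}\|u^k-u^*\|^2$. Then*

$$V_{k+1}\le V_k-(1-\eta)\bigl(\alpha_k^2\|g^k\|^2+\alpha_k\|e^k\|^2\bigr).$$

*Proof* We omit the index $k$, mark index $k+1$ by $+$, and put $f^*=f(x^*)$. Convexity and (5) with $z=Bx^*$ give

$$\langle g,x-x^*\rangle\ge f(x)-f^*-\langle u-e,e\rangle=\Phi-f^*+\tfrac12\|e\|^2.$$

The KKT conditions give $f(x^+)-f^*\ge\langle u^*,r\rangle$. Together with (2) and $\kappa\alpha\le\bar\alpha$, this yields

$$\Phi-f^*\ge-\langle u-u^*,r\rangle+\tfrac12\|r\|^2+\bigl(1-\tfrac\eta2\bigr)\alpha\|g\|^2-\tfrac\eta2\|e\|^2.$$

Expanding $\|x-\alpha g-x^*\|^2$ and using both inequalities, we obtain

$$\|x^+-x^*\|^2\le\|x-x^*\|^2+2\alpha\langle u-u^*,r\rangle-\alpha\|r\|^2-(1-\eta)\bigl(\alpha^2\|g\|^2+\alpha\|e\|^2\bigr).$$

Also,

$$\sigma^{-1}\|u^+-u^*\|^2=\sigma^{-1}\|u-u^*\|^2-2\alpha\langle u-u^*,r\rangle+\sigma\alpha^2\|r\|^2.$$

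Add the last two relations and use $\sigma\alpha\le1$. □

Lemma 1 controls $\|g^k\|^2$ with the weight $\alpha_k^2$. The next lemma improves the weight to $\alpha_k$, which is what allows us to avoid uniform continuity.

**Lemma 2** *The sequence $\Phi_k$ converges, the sequence $f(x^k)$ is bounded, and*

$$\sum_k\alpha_k\bigl(\|g^k\|^2+\|e^k\|^2+\|r^k\|^2\bigr)<\infty. \tag{6}$$

*Proof* By Lemma 1, $(x^k,u^k)$ is bounded, and the series $\sum\alpha_k\|e^k\|^2$ and $\sum\alpha_k^2\|g^k\|^2$ converge. Since $r^k=e^k-\alpha_kBg^k$, the series $\sum\alpha_k\|r^k\|^2$ converges too. By (2),

$$\begin{aligned}\Phi_{k+1}&\le L(x^{k+1},z^k,u^{k+1})=L(x^{k+1},z^k,u^k)+\sigma\alpha_k\|r^k\|^2\\&\le\Phi_k-\frac{\alpha_k}2\|g^k\|^2+\frac{\alpha_k}{2\bar\alpha}\|e^k\|^2+\sigma\alpha_k\|r^k\|^2.\end{aligned}$$

The last two terms are summable. Moreover, $\Phi_k\ge f(x^k)-\frac12\|u^k\|^2$, and $f$ is bounded below on bounded sets. All the assertions follow. □

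**Theorem 1** *Suppose that (1) has a KKT point, $s(\alpha)=\sigma\alpha$ on $\mathcal A$, and $\kappa>0$. For every $\ell$ and every starting point, the sequence $(x^k,\lambda^k,\mu^k)$ of Algorithm 1 converges weakly to a KKT point. Moreover, $f(x^k)$ tends to the optimal value, $\|Ax^k-b\|\to0$ and $\|x^k-y^k\|\to0$. The same holds for $\kappa=0$ if $\sum\alpha_k=\infty$.*

*Proof* We separate summable from nonsummable steps, as is customary for descent methods.

*Case 1: $\sum\alpha_k<\infty$.* By (6) and the Cauchy–Schwarz inequality, $\sum\alpha_k(\|g^k\|+\|r^k\|)<\infty$. Hence $(x^k,u^k)$ converges strongly to some $(\bar x,\bar u)$. Lemma 2 and lower semicontinuity give $\bar x\in\operatorname{dom}f$. Therefore $g^k$ and $e^k$ converge strongly.

There are infinitely many $k$ with $\alpha_k<\alpha_{k-1}$. For each of them, the step $\alpha_k'=\alpha_k/\theta$ was rejected. The rejected points tend to $\bar x$, so they eventually lie in $\operatorname{dom}f$. By convexity and the failure of (3),

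$$\frac\eta2\Bigl(\|g^k\|^2+\frac\kappa{\bar\alpha}\|e^k\|^2\Bigr)<\|g^k\|\,\|\nabla f(x^k-\alpha_k'g^k)-\nabla f(x^k)\|+\frac{\alpha_k'}2\|Bg^k\|^2.$$

The right side tends to zero by continuity of $\nabla f$ at $\bar x$. Since $\kappa>0$, both $g^k$ and $e^k$ tend to zero. This proves the theorem in this case.

*Case 2: $\sum\alpha_k=\infty$.* Let $\delta_k$ be the tail of the series (6) from index $k$. Let $k'$ be the first index with $\sum_{i=k}^{k'}\alpha_i\ge1$. Some $j=j(k)\in[k,k']$ satisfies

$$\|g^j\|^2+\|e^j\|^2\le\delta_k.$$

Since $\sum_{i=k}^{j-1}\alpha_i<1$, the Cauchy–Schwarz inequality gives

$$\|x^j-x^k\|\le\sqrt{\delta_k},\qquad\|u^j-u^k\|\le\sigma\sqrt{\delta_k}.$$

The residual $e$ is a Lipschitz function of $(x,u)$, so $e^k\to0$ along the whole sequence.

Let $(\bar x,\bar u)$ be a weak cluster point of $(x^k,u^k)$. Along the corresponding indices $j(k)$ we have $(x^j,u^j)\rightharpoonup(\bar x,\bar u)$ and $z^j\rightharpoonup B\bar x$, so $B\bar x\in C$. For $x\in X$ and $z\in C$, convexity and (5) give

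$$f(x)-\langle u^j-e^j,Bx-z\rangle\ge f(x^j)+\langle g^j,x-x^j\rangle-\langle u^j-e^j,e^j\rangle.$$

Passing to the limit, we get

$$f(x)-\langle\bar u,Bx-z\rangle\ge\limsup f(x^j)\ge\liminf f(x^j)\ge f(\bar x).$$

Thus $(\bar x,B\bar x)$ minimizes the left side over $X\times C$. This means that $(\bar x,\bar u)$ is a KKT point, and it also gives $f(x^j)\to f^*$. Since $\Phi_k$ converges and $\Phi_k-f(x^k)\to0$, we have $f(x^k)\to f^*$.

Finally, a sequence that is Fejér monotone with respect to a nonempty set, and has all its weak cluster points in that set, converges weakly to a point of the set [12, Theorem 5.5]. Lemma 1 completes the proof. □

**Remark** Under the hypotheses of Theorem 1 with $\kappa>0$, suppose also that $\ell=\infty$ and that $\nabla f$ is Hölder continuous on $X$ with exponent $\gamma\in(0,1]$. Put $R_k^2=\|g^k\|^2+\|e^k\|^2$. Then (3) gives $\alpha_k\ge c\min\{1,R_k^{(1-\gamma)/\gamma}\}$ for some $c>0$. By (6), only $O(\varepsilon^{-(1+\gamma)/\gamma})$ iterations have $R_k>\varepsilon$.

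## 4 Counterexamples

In Theorems 2–4 we take

$$x=(\xi,v)\in\mathbb R^2,\quad Ax=a\xi,\quad b=0,\quad K=\{(\xi,v):|\xi|\le v\},$$

with $a>0$. Put $q=a^2/\beta_1$ and $e_1=(1,0)$. The objective is a convex function $F$ translated along the axis of $K$, and we work in the translated coordinates. We call this a *planar problem*.

While the projection is inactive, Algorithm 1 reduces to

$$\begin{gathered}g^k=\nabla F(x^k)+(q\xi_k-a\lambda_k)e_1,\\ x^{k+1}=x^k-\alpha_kg^k,\qquad \lambda_{k+1}=\lambda_k-\frac{s(\alpha_k)a}{\beta_1}\xi_{k+1},\end{gathered}\tag{7}$$

together with

$$\mu^{k+1}=(1-s(\alpha_k))\mu^k-s(\alpha_k)(x^{k+1}-x^k)/\beta_2.$$

If $x^k$ is bounded, so is $\mu^k$. A sufficiently large translation then makes every projection inactive. The same device applies to bounded orbits of Algorithm 2. In every example, $F$ has a minimizer on the line $\xi=0$. Hence the translated problem has a KKT point and satisfies Slater's condition.

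For Algorithm 1, fix $\bar q>0$ such that $2c_0:=\eta-\bar\alpha(\bar q+1/\beta_2)>0$, and take $q\le\bar q$. By (3), a trial step $\alpha$ is

$$\begin{aligned}&\text{accepted if }D_F(x^k-\alpha g^k,x^k)\le c_0\alpha\|g^k\|^2,\\&\text{rejected if }\kappa=0\text{ and }D_F(x^k-\alpha g^k,x^k)>\tfrac\eta2\alpha\|g^k\|^2.\end{aligned}\tag{8}$$

Let $\mathcal S$ be the class of strongly convex $C^\infty$ functions on $\mathbb R^2$ with Lipschitz gradient. Other symbols introduced below are local to each proof.

**Lemma 3** (a) *Suppose that finitely many points $x_i$, values $\varphi_i$ and vectors $p_i$ satisfy*

$$\varphi_j>\varphi_i+\langle p_i,x_j-x_i\rangle\quad(i\ne j),$$

*and let $H_i$ be positive definite matrices. Some $F\in\mathcal S$ coincides near each $x_i$ with the quadratic that has value $\varphi_i$, gradient $p_i$ and Hessian $H_i$ at $x_i$.*

(b) *Let $P$ be a nonempty closed convex set and $Z$ a finite set disjoint from $P$. Any $F\in\mathcal S$ can be changed outside $P$, within $\mathcal S$, so that $F$ and $\|\nabla F\|$ are arbitrarily large on $Z$.*

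*Proof* (a) We may subtract a small multiple of $\|x\|^2$ from the data and add it back at the end. So it suffices to construct a smooth convex function with bounded Hessian.

Let $\chi$ be even, smooth and convex, with $\chi(t)=t^2/2$ near zero and $\chi''$ compactly supported. If $\sup|\chi'|$ is small, then

$$F_i(x)=\varphi_i+\langle p_i,x-x_i\rangle+\chi\bigl(\|H_i^{1/2}(x-x_i)\|\bigr)$$

is strictly larger than all the other $F_j$ at $x_i$. Convolve the coordinate maximum function with an even mollifier of small support, and compose the result with $(F_1,F_2,\dots)$. This gives the required function.

(b) For each $z\in Z$, choose an affine function $l_z$ that is negative on $P$ and positive at $z$. Let $\psi$ be smooth and convex with bounded second derivative, zero on $(-\infty,0]$ and positive elsewhere. The function $W=\sum_z\psi\circ l_z$ vanishes on $P$ and is positive on $Z$. By convexity, $\nabla W\ne0$ on $Z$. Add a large multiple of $W$ to $F$. □

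### 4.1 Necessity of the two conditions

**Theorem 2** (a) *Suppose that $\ell\ge1$ and that $s(\alpha)/\alpha$ is not constant on $\mathcal A$. There is a planar problem with $F\in\mathcal S$ on which, from a nonempty open set of starting points, the sequence $x^k$ of Algorithm 1 approaches a nonconstant periodic sequence.*

(b) *Suppose that $s(\alpha)=\sigma\alpha$ and $\kappa=0$. There are a planar problem with convex $F\in C^1$ and a starting point for which $x^k$ converges to an infeasible point.*

*Consequently, for $\ell\ge1$, Algorithm 1 converges weakly to a KKT point from every start, on every problem (1) that has one, if and only if $s(\alpha)/\alpha$ is constant and $\kappa>0$.*

*Proof* (a) We first construct a periodic orbit with prescribed steps. The mechanism is the classical parametric resonance of an oscillator whose frequency takes two values.

Choose adjacent grid values $t_1,t_2$ for which the numbers $\omega_i=(s(t_i)/(\beta_1t_i))^{1/2}$ differ. Let

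$$F_0(\xi,v)=\frac{a^2}2\bigl(\xi^2+(\xi+v)^2\bigr),\qquad v=a\zeta,\qquad U=(\xi,\lambda,\zeta).$$

With step $t_i$, recursion (7) for $F_0$ is the linear map

$$U\mapsto\bigl(I+at_i(Q_i+O(a))\bigr)U,\qquad Q_iU=(\lambda,-\omega_i^2\xi,-\xi). \tag{9}$$

For large $N$, let $N_i=\lfloor N\pi/(2\omega_it_i)\rfloor$ and $n=N_1+N_2$. Let $M(a)$ be the matrix of $N_1$ steps $t_1$ followed by $N_2$ steps $t_2$. Then $M(0)=I$, whereas

$$M(1/N)\longrightarrow e^{\pi Q_2/(2\omega_2)}e^{\pi Q_1/(2\omega_1)}\quad(N\to\infty).$$

The limit has eigenvalues $-\omega_1/\omega_2$, $-\omega_2/\omega_1$ and $1$. Hence $\det(I+M(1/N))<0$ for large $N$. There is therefore some $a\in(0,1/N)$ for which $M(a)$ has eigenvalue $-1$. Starting from a unit eigenvector and repeating the steps, we get an orbit with $U_{k+n}=-U_k$.

Since $an=O(1)$, the norms $\|U_k\|$ are bounded above and away from zero, uniformly in $N$. The norms $\|(\xi_k,\lambda_k)\|$ are also bounded away from zero. Indeed, if one of them equals $\delta$, then (9) shows that they remain $O(\delta+a)$ for the next $n$ steps. Then $2|\zeta_k|=|\zeta_{k+n}-\zeta_k|=O(\delta+a)$, which is impossible for small $\delta$ and $a$.

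In the $(\xi,\zeta)$ plane, the $k$th edge of the orbit is $a\alpha_kE_k$, where

$$E_k=\bigl(\lambda_k-a(2+1/\beta_1)\xi_k-a^2\zeta_k,\ -\xi_k-a\zeta_k\bigr).$$

For a step $t_i$, (9) gives

$$\det(E_k,E_{k+1})=-at_i\bigl(\lambda_k^2+\omega_i^2\xi_k^2+O(a)\bigr)<0.$$

Thus the edges always turn clockwise. After the second coordinate is multiplied by $\omega_i$, each such turn has angle $at_i\omega_i(1+O(a))$. A block of $N_i$ steps therefore turns through less than $\pi$, a property that does not depend on this rescaling. Since $E_{k+n}=-E_k$, the two blocks together turn through exactly $\pi$.

It follows that $x^0,\dots,x^{2n-1}$ are the consecutive vertices of a convex polygon. In particular, $x^k-\alpha g^k$ lies outside this polygon whenever $\alpha>\alpha_k$.

Apply Lemma 3(a) at the vertices, with the values and gradients of $F_0$ and the Hessians $I/\alpha_k-qe_1e_1^T$. For small $a$, the prescribed steps satisfy the first condition in (8) strictly. Apply Lemma 3(b) to a slight enlargement of the polygon, so that all larger grid steps fail (3). Since $t_1,t_2$ are adjacent and $\ell\ge1$, Algorithm 1 produces this orbit, with $\mu^k$ the periodic solution of its recursion.

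The derivative of an iteration along the orbit satisfies

$$\dot x^+=\alpha_ka\dot\lambda\,e_1,\qquad \dot\lambda^+=(1-s(\alpha_k)\alpha_kq)\dot\lambda.$$

The remaining diagonal block, for $\mu$, is $(1-s(\alpha_k))I$. Hence the derivative over one period has spectral radius less than one. All tests are decided strictly, so nearby orbits use the same steps and are attracted to the cycle.

(b) Fix $q\le\bar q$ and $0<\varepsilon<\min\{\sigma/(2\bar\alpha),\sigma q(1-\theta)\}$. Put

$$\alpha_k=\bar\alpha\theta^k,\qquad \xi_k=1+\varepsilon\sum_{j\ge k}\alpha_j^2.$$

Define $\lambda_k$ by (7) with $\lambda_0=0$, and let $p_k=\varepsilon\alpha_k+a\lambda_k-q\xi_k$. The sequence $p_k$ converges, and

$$p_k-p_{k+1}=\varepsilon(1-\theta)\alpha_k+\sigma q\alpha_k\xi_{k+1}-q\varepsilon\alpha_k^2\ge\sigma q\alpha_k/2.$$

Take $F(\xi,v)=\varphi(\xi)$, with $\varphi'$ defined as follows. It rises linearly from $p_{k+1}$ to $p_k$ on a short interval beginning at $\xi_{k+1}$, and equals $p_k$ on the rest of $[\xi_{k+1},\xi_k]$. Outside $(1,\xi_0]$, extend it continuously by constants. Then $F$ is convex and $C^1$, and $g^k=\varepsilon\alpha_ke_1$.

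If the short intervals are small enough, $\alpha_k$ is accepted by (8). For $\alpha\ge\alpha_k/\theta$,

$$D_F(x^k-\alpha g^k,x^k)\ge(p_k-p_{k+1})(\alpha-\alpha_k)\varepsilon\alpha_k\ge\frac{\sigma q(1-\theta)}{2\varepsilon}\alpha\|g^k\|^2,$$

so $\alpha$ is rejected. The algorithm therefore generates this sequence, and $Ax^k\to a\ne0$.

The final assertion follows from (a), (b) and Theorem 1. □

### 4.2 The prediction-correction method

In the next construction, the search holds $x$ almost still while the multiplier keeps moving. It then accepts a long step that overshoots the constraint.

**Theorem 3** *Fix $\beta_1,\beta_2,\gamma_1>0$, $\eta\in(0,1)$, $\nu\in(0,2)$ and $0<\bar\alpha<\beta_2$. There is a planar problem with $F\in\mathcal S$ and $\|A\|^2<\gamma_1$ on which Algorithm 2 satisfies $\inf_k|Ax^k-b|>0$ for a nonempty open set of starting points. In particular, Theorem 1 of [1] is false.*

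*Proof* With inactive projections, $\hat\mu=0$ and $\mu^+=(1-\rho)\mu$. We work on $\mu=0$ until the end. Write $m=a\lambda$ and $c=\bar\alpha/\beta_2\in(0,1)$.

*Part 1: a limiting map.* For $u,d\in\mathbb R^2$, put

$$\rho(u,d)=\nu\frac{\langle u,d\rangle+c\|u\|^2}{\|d\|^2+c\|u\|^2},\qquad\Psi(u,d)=\rho(u,d)d.$$

Let $\bar u=(1,1)$ and $\bar n=(1,-1)$. For small $t,\delta\ge0$, define

$$\bar d=(1-c-t)\bar u+\delta\bar n,\qquad\bar\rho=\rho(\bar u,\bar d),\qquad\bar x=\bar\rho\bar d/2.$$

When $\delta=0$, we have $\bar x=h\bar u$, where

$$h=h(t)=\frac{\nu(1-t)(1-c-t)}{2((1-c-t)^2+c)},\qquad0<h(0)<1.$$

Set

$$\bar m=-\frac{2(1-th)}{\bar\alpha},\quad\tau=-\frac{2\bar m}{\bar x_1}>0,\quad p=\frac{\bar u}{\bar\alpha}+\bar me_1,\quad\hat p=p-\frac{t\bar u-\delta\bar n}{\bar\alpha}.$$

For a small $\varepsilon\ge0$ and a matrix $H$ chosen below, prescribe

$$\nabla F(x)=\begin{cases}p+\varepsilon(x-\bar x)&\text{near }\bar x,\\ \hat p+H(x-\bar x+\bar u)&\text{near }\bar x-\bar u,\end{cases}\qquad\nabla F(-x)=-\nabla F(x). \tag{10}$$

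For $(x,y,m)$ near $\bar w=(\bar x,\bar x,\bar m)$, perform one iteration with step $\bar\alpha$ and omit all terms containing $a^2$. Use the first formula in (10) at $x$ and the second at $\hat x$. Call the new primal point $x^+$, and define

$$T(x,y,m)=(x^+,x^+,m-\tau x_1^+).$$

At $\bar w$, we have $x-\hat x=\bar u$ and $d_x=\bar d$. Hence $T(\bar w)=-\bar w$.

We choose $H$ so that $DT(\bar w)$ has spectral radius less than one. It suffices to consider variations with $\dot y=\dot x$, since they contain the range of $DT$. When $y=x$, we have $x^+=x-\Psi(u,d_x)$ with $u=x-\hat x$.

First let $t=\delta=\varepsilon=0$. The derivative $S$ of $\Psi$ with respect to $d$ at $(\bar u,\bar d)$ has eigenvectors $\bar n$ and $\bar u$. The corresponding eigenvalues are

$$\bar\rho\qquad\text{and}\qquad\frac{\nu c(1+c-c^2)}{(1-c+c^2)^2}.$$

So $S$ is symmetric positive definite. Take $H=\vartheta S^{-1}/\bar\alpha$ with $0<\vartheta<2h(0)$. We have

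$$\Psi(u,(1-c)u)=2h(0)u,\qquad\dot u=-\bar\alpha\dot me_1,\qquad\dot d_x=(1-c)\dot u+\bar\alpha H(\dot x-\dot u).$$

With $\gamma=\bar\alpha(2h(0)-\vartheta)>0$, it follows that

$$\dot x^+=(1-\vartheta)\dot x+\gamma\dot me_1,\qquad\dot m^+=\dot m-\tau\dot x_1^+.$$

The eigenvalues are $1-\vartheta$ and the roots of $z^2-(2-\vartheta-\tau\gamma)z+1-\vartheta$. They lie in the open unit disc when $\tau\gamma<4-2\vartheta$. This holds for $\vartheta$ close to $2h(0)$. Fix this $H$. The spectral bound persists for small $t,\delta,\varepsilon$.

Choose a small $t>0$ with $h(t)\ne1/2$. When $\delta=0$, the four points in (10) are $z\bar u$ for the distinct values $z=\pm h,\pm(h-1)$. At each of them, $\langle\nabla F,\bar u\rangle=2tz/\bar\alpha$. Assigning the values $tz^2/\bar\alpha$ therefore gives the strict inequalities of Lemma 3(a). These persist for small $\delta>0$. For small $\varepsilon>0$, we obtain $F\in\mathcal S$ satisfying (10). We also arrange that

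$$\sqrt{t^2+\delta^2}<\eta(1-c),\qquad2\bar\rho\delta/\beta_2<|\bar m|. \tag{11}$$

*Part 2: steps of length zero.* Let $a^2=\tau\beta_1/(\nu M)$ for a large integer $M$. Near $x=\pm\bar x$, an iteration extends smoothly to $\alpha=0$, with $\rho=\nu$. To see this, divide the numerator and denominator of $\rho$ by $\alpha$, and use $\lambda-\hat\lambda\ne0$.

A sequence of $M$ such zero steps leaves $x$ fixed, multiplies $x-y$ by $(1-\nu)^M$, and subtracts $\tau x_1$ from $m$. Let $T_M$ be one step $\bar\alpha$ followed by $M$ zero steps. Then $T_M\to T$ in $C^1$ near $\bar w$. By the implicit function theorem, for large $M$ the map $-T_M$ has a fixed point near $\bar w$, and its derivative there has spectral radius less than one. Since the iteration is odd, this gives an orbit of period $2(M+1)$.

Consider the $M$ zero steps of this orbit near $+\bar x$. Denote the states by $(x,y_j,m_j)$ and the vectors $\nabla_xL$ by $g_j$, for $0\le j\le M$. The next long step uses $g_M$. Put

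$$n=\bar\alpha\bigl((g_M)_2,-(g_M)_1\bigr),\qquad\Delta=x-y_0.$$

Then $n\perp g_M$. As $M\to\infty$, we have $n\to\bar n$ and $\Delta\to\bar\rho(\bar d-\bar u)$. Also,

$$g_M-g_j=\Bigl(1-\frac jM\Bigr)\tau x_1e_1+\frac{(1-\nu)^M-(1-\nu)^j}{\beta_2}\Delta.$$

For large $M$, convexity in $j$ gives $|1-\nu|^j\le1-j/M$ for $0\le j<M$. Therefore

$$\sigma_j:=-\langle n,g_j\rangle\ge\Bigl(1-\frac jM\Bigr)\Bigl(\tau x_1n_1-\frac{2|\langle n,\Delta\rangle|}{\beta_2}\Bigr)>0\quad(0\le j<M),$$

because the last factor tends to $2|\bar m|-4\bar\rho\delta/\beta_2>0$. Moreover, $\langle n,x\rangle\to\bar\rho\delta>0$. By (11), the long step satisfies (4) strictly for large $M$. Fix such an $M$, with $a^2<\gamma_1$.

*Part 3: forcing the short steps.* Put $R_M=1$. For $j=M-1,\dots,0$, choose $t_j\in\bar\alpha\,10^{\mathbb Z}$ such that

$$\max\{0,1-\nu\}<\frac{R_{j+1}}{t_j\sigma_j}<10-\nu.$$

This is possible because the right endpoint exceeds ten times the left one. Set $R_j=R_{j+1}+\nu t_j\sigma_j$. Then

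$$t_j\sigma_j<R_j<10t_j\sigma_j. \tag{12}$$

Replace the zero steps by $10^{-i}t_0,\dots,10^{-i}t_{M-1}$. For large $i$, the implicit function theorem again gives an attracting periodic orbit. It tends to the preceding one as $i\to\infty$. Denote its primal points near $+\bar x$ by $x^{(0)},\dots,x^{(M)}$, and define $n$ from its long step as before. Let

$$P=\bigl\{z:|\langle n,z\rangle|\le\Lambda\bigr\},\qquad\Lambda=\langle n,x^{(M)}\rangle+10^{-i}.$$

Since $x^{(j+1)}-x^{(j)}=-10^{-i}t_j(\nu g_j+o(1))$, we have

$$\Lambda-\langle n,x^{(j)}\rangle=10^{-i}(R_j+o(1)).$$

By (12), each prescribed short predictor lies in the interior of $P$, while every predictor with a larger grid step lies outside $P$. The long predictor lies in the interior because its step is orthogonal to $n$. The other half of the orbit is symmetric.

The prescribed short steps satisfy (4) strictly for large $i$. By Lemma 3(b), we can change $F$ outside $P$ so that all larger trial steps violate (4). Algorithm 2 then generates the orbit, and nearby orbits use the same steps.

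Finally, a variation of $\mu$ is multiplied over half a period by $\prod(1-\rho_k)$. Its absolute value is less than one if $M$, and then $i$, are large. Thus the orbit attracts a neighbourhood in the full state space. On the orbit, $|\xi_k|$ stays close to $\bar x_1>0$. □

### 4.3 Searches that never increase the step

By a modulus we mean a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Theorem 4** *Consider Algorithm 1 with $s\equiv1$, $\kappa=0$, $\ell=0$ and $\theta\le1/2$.*

(a) *Let $\omega$ be a modulus. Consider the problems with a KKT point and with $\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)$ on $X$. The algorithm converges weakly to a KKT point on all of them, from every start, if and only if $\sup_{r>0}\omega(r)/r<\infty$. Otherwise its multipliers can be unbounded on a planar problem in this class.*

(b) *On some planar problem with convex $F\in C^1$, the primal iterates can also fail to converge.*

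*Proof* If $\nabla f$ is Lipschitz, the steps are bounded below and hence eventually constant. From that index on, Lemmas 1 and 2 and Case 2 of Theorem 1 apply.

For the counterexamples, take $F(\xi,v)=h(v)$ and write $\Gamma_k=q\xi_k-a\lambda_k$. Then (7) gives

$$\xi_{k+1}=\xi_k-\alpha_k\Gamma_k,\qquad\Gamma_{k+1}=q\xi_k+(1-2\alpha_kq)\Gamma_k. \tag{13}$$

Start from $(\xi_0,\Gamma_0)=(1,0)$. For a step $\alpha$, define $\phi\in(0,\pi/2)$ by $\sin^2\phi=\alpha q$. In the coordinates $(\xi,\sqrt{\alpha\beta_1}\lambda)$, the iteration matrix is

$$\begin{pmatrix}1&0\\0&\cos\phi\end{pmatrix}\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}\begin{pmatrix}\cos\phi&0\\0&1\end{pmatrix}.$$

It has norm at most one and eigenvalues $e^{\pm\mathrm i\phi}\cos\phi$. So for nonincreasing steps, $\xi_k$ is bounded and $(\xi_k,\Gamma_k)$ never vanishes.

*Realizing a step sequence.* Fix $c\in(0,1)$ with $c^2\le c_0$ and $(1-c)^2>\eta(1+c^2)$. Consider grid steps $\bar\alpha=t_0>t_1>\cdots$ and indices $k_0=0$, $k_{j+1}\ge k_j+2$. Run (13) with $\alpha_k=t_j$ for $k_j\le k<k_{j+1}$. Suppose that positive numbers $\delta_j$ satisfy

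$$|\Gamma_{k_{j+1}}|<c\delta_j,\quad\delta_j<c|\Gamma_{k_{j+1}+1}|,\quad\delta_{j+1}\le c\delta_j,\quad(k_{j+1}+2)\delta_j\le2^{-j}. \tag{14}$$

We construct $h$ for which the search selects these steps.

Set $v_0=0$ and $v_{k+1}=v_k-\alpha_k\delta_j$ for $k_j+2\le k\le k_{j+1}+1$, using $\delta_0$ also for $k=0,1$. By (14), $v_k$ has a finite limit. Let $h'$ be the sum over $j$ of continuous ramp functions. The $j$th ramp rises linearly from $0$ to $\delta_j-\delta_{j+1}$ on the interval of length $w_j=ct_{j+1}\delta_j$ with right endpoint $v_{k_{j+1}+1}$, and is constant on either side. Then $h$ is convex and $C^1$, and it attains its minimum.

The prescribed step has $D_F=0$ unless $k=k_{j+1}+1$ for some $j$. At those indices, $D_F\le\alpha_k\delta_j^2\le c_0\alpha_k\Gamma_k^2$. So all prescribed steps are accepted. At $k=k_{j+1}$, any larger grid step has $\alpha\ge2t_{j+1}$, and

$$D_F\ge(\delta_j-\delta_{j+1})\bigl(\alpha-(1+c)t_{j+1}\bigr)\delta_j\ge\frac{(1-c)^2}2\alpha\delta_j^2>\frac\eta2\alpha\|g^k\|^2.$$

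It is rejected by (8), as required.

It remains to arrange (14). We choose $q$ in the intersection of nested compact intervals $I_j\subset(0,\bar q]$, each with nonempty interior.

*Choice for (a).* Suppose that $\omega(r)/r\to\infty$ as $r\to0$, and that $I_j,k_j,t_j$ have been chosen. If we continue with step $t_j$, then

$$\Gamma_{k_j+n}(q)=R(q)(\cos\phi(q))^n\sin\bigl(n\phi(q)+\chi(q)\bigr),$$

where $R>0$ and $\chi$ are continuous and $\phi$ is strictly increasing. For every large $n$, this has a zero $q^*$ in the interior of $I_j$. Choose such an index $k_{j+1}=k_j+n$ beyond all indices used so far. Put $\xi^*=\xi_{k_{j+1}}(q^*)\ne0$.

Choose $J\ge1$ with $Jq^*|\xi^*|>j$. If the following steps tend to zero, then $\Gamma_{k_{j+1}+J}(q^*)\to Jq^*\xi^*$. Hence we can choose $t_{j+1}<t_j$ so that $|\Gamma_{k_{j+1}+J}(q^*)|>j$.

Since $\Gamma_{k_{j+1}+1}(q^*)=q^*\xi^*\ne0$, we can next choose $\delta_j$ so small that its conditions in (14) hold at $q^*$ and

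$$\delta_j\le2^{-j-1}\omega(ct_{j+1}\delta_j).$$

Let $I_{j+1}\subset I_j$ be an interval around $q^*$ on which the strict inequalities persist.

For $q\in\bigcap I_j$, the sequence $\Gamma_k$, and hence $\lambda_k$, is unbounded. The $j$th ramp has modulus at most $\delta_j\min\{1,r/w_j\}\le2^{-j-1}\omega(r)$. Thus $\nabla F$ has modulus $\omega$.

*Choice for (b).* Find the first zero as above. Let $\xi_{\min}=|\xi^*|/2$ and $q_{\min}=\min I_0$.

Suppose that $\Gamma_k(q^*)=0$ and $|\xi_k(q^*)|>\xi_{\min}$, where $k=k_{j+1}$ and $q^*$ is interior to $I_j$. Choose $\delta_j<cq_{\min}\xi_{\min}/2$ small enough for the last two conditions in (14). Choose $I_{j+1}\subset I_j$ around $q^*$ so that $|\Gamma_k|<c\delta_j$ and $|\xi_k|>\xi_{\min}$ there. By (13), the second condition in (14) then holds for every choice of the next step $t$.

Let $n=\lfloor\pi/\sqrt{tq^*}\rfloor$. As $t\to0$, recursion (13) gives, uniformly on $I_{j+1}$,

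$$\bigl(\xi_{k+n},\sqrt{t/q}\,\Gamma_{k+n}\bigr)\longrightarrow\xi_k(q)\bigl(\cos(\pi\sqrt{q/q^*}),\sin(\pi\sqrt{q/q^*})\bigr).$$

For a small grid step $t=t_{j+1}$, the function $\Gamma_{k+n}$ therefore has a zero near $q^*$. At that zero, $|\xi_{k+n}|>\xi_{\min}$ and $\xi_{k+n}\xi_k<0$. Set $k_{j+2}=k+n$ and continue. For $q\in\bigcap I_j$, the numbers $\xi_{k_j}$, $j\ge1$, alternate in sign and stay away from zero. □

### 4.4 Tseng's method in Hilbert space

For $K=X$ and $b=0$, the KKT operator is $\mathcal T(x,\lambda)=(\nabla f(x)-A^*\lambda,Ax)$. The method of [7] becomes

$$\hat w^k=w^k-\alpha_k\mathcal T(w^k),\qquad w^{k+1}=w^k-\alpha_k\mathcal T(\hat w^k), \tag{15}$$

where $\alpha_k$ is the largest $\bar\alpha\theta^i$ such that $\alpha_k\|\mathcal T(\hat w^k)-\mathcal T(w^k)\|\le\eta\|\hat w^k-w^k\|$.

**Theorem 5** *Let $\bar\alpha>0$, $\eta\in(0,1)$ and $\theta\in(0,1/2]$. There are a Hilbert space problem with convex $f\in C^\infty(X)$, invertible $A$ and a unique KKT point, and a starting point, for which (15) has no feasible weak cluster point.*

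*Proof* Regard $X=Y=\mathbb C\times L^2([1,2];\mathbb C)$ as a real Hilbert space, and let $A(z,\varphi)=(z,t\varphi(t))$. Start from $x^0=(1,1)$ and $\lambda^0=\mathrm ix^0$. If $\nabla f$ vanishes at all iterates and accepted predictors, then $\lambda^k=\mathrm ix^k$ and

$$\hat x^k=(I+\mathrm i\alpha_kA)x^k,\qquad x^{k+1}=(I+\mathrm i\alpha_kA-\alpha_k^2A^2)x^k.$$

For $n=n_0,n_0+1,\dots$, prescribe the step $\bar\alpha\theta^n$ for $\lceil1/(\bar\alpha\theta^n)\rceil$ consecutive iterations. Here $n_0$ is large. Then $\tau_k=\sum_{j<k}\alpha_j\to\infty$ and $\sum\alpha_k^2=O(\theta^{n_0})$.

Write $x^k=(z_k,\varphi_k)$ and $\hat x^k=(\hat z_k,\hat\varphi_k)$. Uniformly for $t\in[1,2]$,

$$\begin{aligned}\log(1+\mathrm i\alpha t-\alpha^2t^2)&=\mathrm i\alpha t-\alpha^2t^2/2+O(\alpha^3),\\ \log(1+\mathrm i\alpha t)&=\mathrm i\alpha t+\alpha^2t^2/2+O(\alpha^3).\end{aligned}\tag{16}$$

Consequently, $|z_k|$ has a positive limit, so no weak cluster point is feasible. Also, $|\varphi_k(t)|$ is nonincreasing in $k$, and $\varphi_ke^{-\mathrm i\tau_kt}=1+O(\theta^{n_0})$ converges uniformly. It remains to construct $f$ so that the search selects these steps.

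Put $a_k=\alpha_k/\theta$, and define

$$\zeta_k=\varphi_ke^{3\mathrm ia_kt/2},\qquad N_k=\|\varphi_k\|^2,\qquad m_k=a_k^2\int_1^2t^2|\varphi_k|^2\,dt.$$

By the Riemann–Lebesgue lemma, $\zeta_k\rightharpoonup0$. For every trial step $\alpha\ge a_k$,

$$\begin{aligned}\langle\zeta_k,(1+\mathrm i\alpha t)\varphi_k\rangle&=\int_1^2|\varphi_k|^2\Bigl(\cos\frac{3a_kt}2+\alpha t\sin\frac{3a_kt}2\Bigr)dt\\&\ge N_k+\frac38m_k+O(a_k^4)>N_k+\frac14m_k.\end{aligned}\tag{17}$$

We claim that, for all $j$,

$$\max\{\langle\zeta_k,\varphi_j\rangle,\langle\zeta_k,\hat\varphi_j\rangle\}\le N_k+m_k/8. \tag{18}$$

For $j\ge k$, this follows from $|\varphi_j|\le|\hat\varphi_j|\le|\varphi_k|(1+\alpha_k^2t^2/2)$ and $\theta\le1/2$.

For $\tau_k-\tau_j>1/2$, both inner products are at most

$$\sup_{T\ge1/2}\int_1^2\cos(Tt)\,dt+O(\theta^{n_0}).$$

The supremum is less than one, while $N_k=1+O(\theta^{n_0})$. This proves (18) in that case.

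In the remaining case, $j<k$ and all steps from $j$ to $k$ are at most $a_k$. Let $T=\tau_k-\tau_j$ for $\varphi_j$, and $T=\tau_k-\tau_{j+1}$ for $\hat\varphi_j$. By (16), the quotient of either function by $\zeta_k$ has argument $-(T+3a_k/2)t(1+O(a_k^2))$. The logarithm of its modulus is at most

$$t^2(a_k^2+a_kT/2)+O(a_k)(T+a_k)^2.$$

Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi$, the real part of the quotient is at most

$$\exp\Bigl(-t^2\bigl(a_k^2/8+a_kT+T^2/2\bigr)+O(a_k)(T+a_k)^2\Bigr)\le1.$$

This completes the proof of (18).

With $\psi$ as in Lemma 3(b), define

$$f(z,\varphi)=\sum_kM_k\,\psi\bigl(\langle\zeta_k,\varphi\rangle-N_k-m_k/4\bigr),\qquad M_k>0.$$

We have $\zeta_k\rightharpoonup0$, $\|\zeta_k\|\le1$ and $N_k\ge1/2$. Thus only finitely many terms are nonzero on any ball of radius $1/4$, and $f$ is convex and $C^\infty$. Its gradient vanishes at the origin and, by (18), at every $x^j$ and $\hat x^j$.

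The prescribed steps pass the test because $2\alpha_k\le\eta$. By (17), the $k$th term is positive at each of the finitely many larger trial points $\tilde x$ of iteration $k$. Convexity gives $\|\nabla f(\tilde x)\|\ge f(\tilde x)/\|\tilde x-x^k\|$. Choosing $M_k$ large therefore forces all these trials to be rejected. □

Theorem 1 applies to this problem. So Algorithm 1, with proportional steps and $\kappa>0$, converges weakly on it from every starting point.

## 5 Conclusion

A line search can replace Lipschitz continuity in the linearized alternating direction method, in any Hilbert space, after two changes. The multiplier step must follow the primal step proportionally, and the test must account for the constraint residual. Within the family of Algorithm 1, both changes are necessary whenever the step may grow. The correction step of [1] does not remove the difficulty.

The characterization concerns multiplier steps that depend only on the current primal step; rules using more of the history are not classified. Theorem 4 concerns the method without correction, and we have not proved its analogue for Algorithm 2 with nonincreasing steps.
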